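# Exact optimality of an entropy-based test for changes in extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a change in extremes can be detected without a parametric tail model. Two periods of equal length are compared above a given threshold, exceeded with the same probability in both. Years are independent, each contains a fixed number of values with continuous margins, and the dependence within a year is arbitrary. We find the limiting power of the permutation test of Naveau, Guillou and Rietsch against every sequence of alternatives.

For tails that are comparable in a mild sense, we prove that this test is asymptotically minimax, with the exact constant, when changes are measured by the survival-function divergence that it estimates. This holds for every within-year dependence, and the test is essentially the only one with this property. With $k$ excesses, the critical divergence has order $\sqrt{\log k}/k$. For independent observations, optimality extends to the symmetrized Kullback-Leibler divergence, over the pairs whose survival-function divergence is at least a fixed fraction $c<1$ of it.

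We also show that the survival-function divergence never exceeds twice the Kullback-Leibler one. For tails with a common endpoint, it has a finite limit as the threshold rises if and only if the excesses asymptotically follow a proportional hazards model.

## 1. Introduction

A climatologist who compares two records often wants to know whether their largest values behave differently, and has little reason to trust a particular form for the difference. For this purpose, Naveau et al. (2014) replaced the symmetrized Kullback-Leibler divergence $D$ between excesses by a quantity $K$ that involves only survival functions. They estimated $K$ from ranks and calibrated the estimator by permuting whole years, so as to respect serial dependence. They proved consistency and gave sufficient conditions for $D-K$ to vanish at high thresholds.

Consistency does not tell us which changes the method finds, what dependence costs, or whether another procedure would do better. We answer these questions for two periods of equal length, made of independent years of fixed size, with a common probability of exceeding the threshold. With $k$ expected excesses per period, the power at level $\alpha$ is

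$$\Phi(\Delta/\sigma-z_\alpha)+o(1).$$

Here $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The quantity $\Delta$ is a regularized form of $kK$, and $\sigma$ is an explicit measure of clustering, of order $\sqrt{\log k}$. No domain of attraction, smoothness or mixing condition is needed.

Our main result is that, over comparable tails separated by a given value of $K$, no test has a better limiting worst-case power. This includes tests that know the pooled law of a year, and hence its dependence structure. For independent observations, the least favourable changes that we construct satisfy $D\le(1+o(1))K$. This allows us to transfer the result to $D$ itself.

Among related procedures, Einmahl et al. (2016) test for changes in the frequency of extremes under proportional tails. Engelke et al. (2026) derive limit laws and consistency for a Kullback-Leibler test on a fixed partition of a multivariate tail. Kim et al. (2022) prove that permutation tests attain minimax rates in several other problems, up to constants.

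Our proofs use some classical ideas. Normal limits for quadratic statistics with many comparable eigenvalues appear in de Wet and Venter (1973) and Bai and Saranadasa (1996). Gaussian least favourable priors are standard in exact minimax testing (Ermakov, 1990; Ingster and Suslina, 2003). The analysis of permutation laws by coupling is developed in Chung and Romano (2013). The additional difficulties here are a statistic that is non-linear in the highest ranks, unrestricted alternatives and unknown clustering.

Section 2 describes what $K$ measures. Section 3 gives the power formula and the optimality theorems, and Section 4 works out some cases. The proofs are in the Appendix.

## 2. Entropy and survival functions for excesses

Let $F$ and $G$ be continuous distribution functions with tails $\bar F$ and $\bar G$, both positive at $u$. Write $X_u\sim F_u$ and $Y_u\sim G_u$ for the corresponding variables conditioned to exceed $u$.

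**DEFINITION 1.** *Let $D(u)$ be the sum of the two directed Kullback-Leibler divergences between $F_u$ and $G_u$. The divergence of Naveau et al. (2014) is*

$$K(u)=-2-\mathbb E\log\bar G_u(X_u)-\mathbb E\log\bar F_u(Y_u).$$

We omit $u$ when it is clear. Put

$$\ell(x,y)=\log\frac{(x+y)^2}{4xy}=\log\Big\{1+\frac{(x-y)^2}{4xy}\Big\}.$$

Every continuous law $V$ satisfies $\int\log\bar V\,dV=-1$. Applying this to $F_u$, $G_u$ and their average gives

$$K=\int\ell(\bar F_u,\bar G_u)\,d(F_u+G_u).\tag{1}$$

Thus $K\ge0$, with equality only if $F_u=G_u$. The next result is a non-linear form of Hardy's inequality (see Klaassen and Wellner, 2020, for the classical forms).

**THEOREM 1.** *For all continuous $F,G$ and every threshold as above, $K\le2D$. The constant 2 cannot be lowered.*

### 2.1. When do the two divergences agree?

The theorem of Balkema and de Haan (1974) and Pickands (1975) describes the limits of one excess distribution. For a pair, convergence of the single number $K(u)$ already forces a limit model. Neither law has to belong to a domain of attraction.

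**THEOREM 2.** *Let $F$ and $G$ be continuous, with the same upper endpoint $\tau$. Then $K(u)$ has a finite limit as $u\uparrow\tau$ if and only if*

$$\sup_{x\ge u}\big|\bar G_u(x)-\bar F_u(x)^\theta\big|\longrightarrow0\tag{2}$$

*for some $\theta\in(0,\infty)$. In that case $K(u)\to\theta+1/\theta-2$ and $\liminf\{D(u)-K(u)\}\ge0$.*

*If (2) holds and the laws have hazard rates $\lambda_F,\lambda_G$, then $D(u)-K(u)\to0$ if and only if*

$$\int\Big|\log\frac{\lambda_G}{\theta\lambda_F}\Big|\,d(F_u+G_u)\longrightarrow0.\tag{3}$$

The condition imposed in Proposition 1 of Naveau et al. (2014) is precisely $D(u)-K(u)\to0$. Theorem 2 characterizes it whenever $K$ has a finite limit.

For either of the two expectations in Definition 1 taken separately, the analogue of the first assertion is Karamata's theorem (Bingham et al., 1987). The new point is that oscillations of the two expectations cannot cancel. Ebrahimi and Kirmani (1996) characterized exact proportional hazards by constancy of a directed Kullback-Leibler divergence. Padoan and Rizzelli (2023) study entropic convergence of a single excess distribution.

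## 3. Detection of a change

**ASSUMPTION 1.** *We observe $2n$ independent years, each a vector in $\mathbb R^m$. The first $n$ have law $P$ and the others have law $Q$. All margins are continuous. Let $F$ and $G$ be the averages of the $m$ margins of $P$ and of $Q$, and set*

$$H=(F+G)/2,\qquad k=nm\bar H(u).$$

*The integer $m$ is fixed. The laws and the non-random threshold $u$ may vary with $n$, and $k\to\infty$.*

The coordinates may be days, stations or both. They need not be identically distributed.

Call $t=nm\bar H(x)\in[0,k]$ the *position* of a value $x>u$, so that small positions correspond to large values. Let $a(t)$ and $b(t)$ count the excesses of position at most $t$ in the two periods. Their means satisfy $a_0(t)+b_0(t)=2t$.

Reading the excesses in decreasing order traces a staircase from $(0,0)$ to $(A,B)=(a(k),b(k))$. Integrals in $da$ and $db$ are taken along its unit segments. The estimator of Naveau et al. (2014) is

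$$\hat K=-2-\frac1A\int\log\frac{1+b}{1+B}\,da-\frac1B\int\log\frac{1+a}{1+A}\,db,$$

with any convention when $AB=0$. Formula (1) suggests the companion quantities

$$\hat J=\int\ell(1+a,1+b)\,d(a+b),\qquad\Delta=2\int_0^k\ell(1+a_0,1+b_0)\,dt.$$

Fix $\alpha\in(0,1)$. The permutation test rejects when the statistic exceeds its $(1-\alpha)$-quantile over all divisions of the years into two groups of size $n$. Its level is at most $\alpha$ when $P=Q$.

Dependence enters through one number. Let $\xi(t)$ count the excesses of position at most $t$ in a year drawn from $R=(P+Q)/2$. Define

$$\gamma(t,t')=\frac{\mathbb E\{\xi(t)\xi(t')\}}{\mathbb E\,\xi(t)}\quad(t\le t'),\qquad\sigma^2=4\int_1^k\frac1{t'^2}\int_1^{t'}\gamma(t,t')^2\,dt\,dt'.$$

The mean cluster size $\gamma$ lies in $[1,m]$. Hence $4+o(1)\le\sigma^2/\log k\le4m^2$.

**THEOREM 3.** *Under Assumption 1, the permutation test based on $\hat J$ rejects with probability*

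$$\Phi(\Delta/\sigma-z_\alpha)+o(1).$$

*If $\bar F(u)=\bar G(u)$, the same is true of the test based on $\hat K$.*

Since the sequence of laws is arbitrary, this approximation is uniform over them.

A mass far too small to be sampled can make $K$ infinite. A minimax statement in terms of $K$ therefore needs some restriction on the logarithmic probability ratio $\rho(t)=\log\{b_0(t)/a_0(t)\}$.

**ASSUMPTION 2.** *We have $\bar F(u)=\bar G(u)$ and, for a fixed $M\ge1$,*

$$|\rho(t)-\rho(t')|\le M\{1+|\log(t/t')|\},\qquad0<t,t'\le k.$$

For a suitable $M$, the inequality holds whenever the ratio of the hazard rates, or that of the tails, is bounded away from zero and infinity.

**THEOREM 4.** *Fix $\beta>0$. Take any sequence of pooled laws $R$ and thresholds satisfying Assumption 1. Let $\mathcal A$ consist of the pairs $(P,Q)$ with $(P+Q)/2=R$ that satisfy Assumption 2 and $K\ge\beta\sigma/k$. Let $\varphi_{\hat K}$ be the permutation test based on $\hat K$.*

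*(i) The infimum over $\mathcal A$ of the power of $\varphi_{\hat K}$ tends to $\Phi(\beta-z_\alpha)$.*

*(ii) Every sequence of tests $\varphi$, possibly depending on $R$, with $\limsup\mathbb E_{R,R}\varphi\le\alpha$ satisfies*

$$\limsup\ \inf_{(P,Q)\in\mathcal A}\mathbb E_{P,Q}\varphi\le\Phi(\beta-z_\alpha).$$

*(iii) If the infimum in (ii) tends to $\Phi(\beta-z_\alpha)$, then $\mathbb E_{R,R}|\varphi-\varphi_{\hat K}|\to0$.*

Rapid oscillations of a density can enlarge $D$ without being detectable. For $D$, we therefore consider pairs in which $K$ captures a given share of the entropy.

**THEOREM 5.** *Let $m=1$, so that $\sigma\sim2\sqrt{\log k}$, and fix $0<c<1$. All three conclusions of Theorem 4 hold when the requirement $K\ge\beta\sigma/k$ is replaced by*

$$K\ge cD\qquad\text{and}\qquad D\ge\frac{\beta\sigma}{ck}.$$

The same test is optimal for every $c<1$. Values of $c$ near one describe the situation for which it was designed.

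## 4. Applications

### 4.1. Shape parameters and endpoints

Let $m=1$ and $\bar F(u)=\bar G(u)$. Two generalized Pareto excess laws with a common finite endpoint and shapes $\xi_f,\xi_g$ satisfy $\bar G_u=\bar F_u^{\xi_f/\xi_g}$. If this exponent stays in a compact subset of $(0,\infty)$, Theorem 3 and Lemma 5 below give the power

$$\Phi\Big(\frac{k(\xi_f-\xi_g)^2}{2\xi_f\xi_g\sqrt{\log k}}-z_\alpha\Big)+o(1).$$

A likelihood ratio test for this model needs only $kK\to\infty$. Theorem 4 shows that the extra factor $\sqrt{\log k}$ is unavoidable when the form of the change is unknown.

Theorem 3 also covers unequal endpoints, where $K$ and $D$ are infinite. Let $G_u=(1-j/k)F_u+(j/k)V$, where $V$ is continuous and lies beyond the endpoint of $F$. Suppose that $j\to\infty$ and $j=o(k)$. The mean path runs straight from $(0,0)$ to $(0,j)$ and then to $(k,k)$. The two parts contribute $(1+o(1))j\log j$ and $O(j)$ to $\Delta$. The test is therefore consistent exactly when $j\log j/\sqrt{\log k}\to\infty$.

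### 4.2. Serial and spatial dependence

Suppose that $R$ is fixed and that any two distinct coordinates exceed $x$ together with probability $o\{\bar H(x)\}$ near the endpoint. Then $\gamma(t,t')\to1$ when $t'/n\to0$ with $t/t'$ bounded below, so $\sigma\sim2\sqrt{\log k}$. Such dependence costs nothing to first order, even at a fixed threshold. At the other extreme, $m$ identical coordinates multiply the critical divergence by $m$.

If $F=G$ above $u$, then $\Delta=0$ even when $P\ne Q$. A change of persistence alone therefore leaves the limiting rejection probability at $\alpha$.

## 5. Discussions

The quantity $K$ was introduced as a convenient approximation. It is a divergence in its own right, its convergence characterizes a limit model for pairs of tails, and its permutation test is exactly minimax in the setting above.

The results have limits. The asymptotics are governed by $\log k$, so the normal formula may be rough for short records and should not replace the permutation calibration. We assume equal period lengths, a fixed number of values per year and a non-random threshold. We do not account for the estimation of a trend. Optimality for $D$ is proved only for independent observations and $c<1$; the range $1\le c<2$ allowed by Theorem 1 is not treated.

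## Appendix

### Proof of Theorem 1

We may assume $D<\infty$. In the coordinate $t=(\bar F_u+\bar G_u)/2\in(0,1)$, the two laws have densities $1-\mu$ and $1+\mu$, with $|\mu|<1$ almost everywhere. Put $\nu(t)=t^{-1}\int_0^t\mu=\tanh y(t)$. By (1),

$$K=-2\int_0^1\log(1-\nu^2)=4\int_0^1\log\cosh y,\qquad D=4\int_0^1\mu\operatorname{artanh}\mu.$$

The function $t\sqrt{1-\nu^2}$ increases from 0 to 1, with derivative $\cosh y-\mu\sinh y$. We have

$$\tfrac12(1+\mu^2)\cosh y-\mu\sinh y\ge\tfrac12(1-\mu^2).$$

Together with $x\ge1+\log x$, this gives

$$\cosh y-\mu\sinh y\ge\tfrac12(1-\mu^2)(1+\cosh y)\ge1-\tfrac12\mu^2+\tfrac12\log\{(1-\mu^2)\cosh y\}.$$

Integration yields $\int\log\cosh y\le\int\{\mu^2-\log(1-\mu^2)\}$. Comparing power series, the last integrand is at most $2\mu\operatorname{artanh}\mu$. Hence $K\le2D$.

For sharpness, take $\mu=\varepsilon(t^{-1/2}\mathbb 1_{t\ge\delta}-c_\delta)$, with $c_\delta$ chosen to give mean zero. As $\varepsilon\to0$, the ratio $K/D$ tends to $\int\nu^2/(2\int\mu^2)$. As $\delta\to0$, these two integrals are equivalent to $4\varepsilon^2\log(1/\delta)$ and $\varepsilon^2\log(1/\delta)$. ∎

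### Proof of Theorem 2

Use the coordinate $s=-\log(\bar F\bar G)$. The functions $-\log\bar F$ and $-\log\bar G$ are Lipschitz in $s$, with derivatives $q$ and $1-q$ for some $q\in[0,1]$. For a threshold of coordinate $s$, evaluate $\bar F_u,\bar G_u$ at $s+r$ and set

$$1+x(s)=\int_0^\infty\bar F_u\,\{1-q(s+r)\}\,dr,\qquad1+y(s)=\int_0^\infty\bar G_u\,q(s+r)\,dr.$$

Fubini's theorem gives $K=x+y$. When these quantities are finite,

$$x'=qx+2q-1,\qquad y'=(1-q)y+1-2q\quad\text{a.e.}\tag{4}$$

Since $\bar F_u\bar G_u=e^{-r}$, condition (2) is equivalent to weak-* convergence of $q(s+\cdot)$ to $q_0=1/(1+\theta)$. This convergence implies, for large $s$ and some $c,C>0$,

$$e^{-r}\le\bar F_u,\bar G_u\le Ce^{-cr}.\tag{5}$$

The two survival functions then converge in $L^1(dr)$. It follows that $1+x\to\theta$ and $1+y\to1/\theta$.

Conversely, suppose that $K\to\kappa<\infty$. As $x,y\ge-1$, both are eventually bounded, and they are Lipschitz by (4). Every sequence of translates tending to infinity has a subsequence along which $x,y$ converge locally uniformly and $q$ converges weak-*. The limit satisfies (4) and $x+y=\kappa$. Therefore $qx+(1-q)y=0$ almost everywhere.

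If $\kappa=0$, then $q=1/2$ and $x'=x/2$ almost everywhere on $\{x\ne0\}$. Boundedness forces $x=y=0$.

If $\kappa>0$, then $xy\le0$. By continuity and symmetry, we may suppose that $x\ge\kappa$ throughout. Then $q=-y/(x-y)$, and

$$x'=\frac{x^2-\kappa x-\kappa}{2x-\kappa}.$$

On $[\kappa,\infty)$, the right side has one zero, is negative before it and is positive after it. A solution that stays bounded in this interval must sit at that zero.

In both cases $x$ and $y$ are constant, $(1+x)(1+y)=1$, and $(1-q)/q=1+x$ by (4). Thus the original function $1+x(s)$ can accumulate only at the roots of $\theta+1/\theta-2=\kappa$. Being continuous, it converges to one of them. Every weak-* limit of $q(s+\cdot)$ then equals $q_0$, which proves (2).

Finally, put $\Psi(q)=q\log\{q/(1-q)\}$, a strictly convex function. Writing out the likelihood ratio gives

$$D-K=\int_0^\infty\{\Psi(q)\bar F_u+\Psi(1-q)\bar G_u\}\,dr.$$

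If the two functions of $q$ are replaced by their tangents at $q_0$, the integral tends to $\Psi(q_0)/q_0+\Psi(1-q_0)/(1-q_0)=0$. The two remainders are non-negative, so $\liminf(D-K)\ge0$.

Their sum is comparable to $\min(z^2,|z|)$, where $z=\log\{(1-q)/(\theta q)\}$. By (5), $D-K\to0$ is therefore equivalent to $\int_s^{s+1}|z|\to0$. By (5) again, so is (3). ∎

### Preliminary lemmas

Put $L=\log k$ and $T=L^{20}$, and work in the Hilbert space with norm

$$\|h\|^2=\int_T^k\frac{h(t)^2}{2t^2}\,dt.$$

Constants may depend on $m$. Let $\xi_i$ be the counting function of year $i$, and put $\zeta_i=\xi_i-\mathbb E\xi_i$. Let $e_i=-1$ in the first period and $e_i=1$ in the second. Set

$$W=b-a,\qquad w=b_0-a_0,\qquad Z=W-w=\sum_ie_i\zeta_i,$$

and let $\Sigma$ be the covariance operator of $Z$.

By the Cauchy-Schwarz inequality within each year, a sum of terms $\pm\phi(t)$ over the excesses, with a fixed sign for each year, has variance at most $2m\int_0^k\phi^2$. Combining this with Hardy's inequality $\int_0^\infty\{\int_t^\infty\phi(v)\,dv/v\}^2dt\le4\int_0^\infty\phi^2$, we obtain

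$$\|\Sigma\|_{\rm op}\le4m,\qquad\operatorname{tr}\Sigma\le mL,\qquad\|\zeta_i\|\le mT^{-1/2}.\tag{6}$$

For $\hat\Sigma=\sum_i\zeta_i\otimes\zeta_i$, it follows that

$$\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2+\operatorname{Var}(\operatorname{tr}\hat\Sigma)\le2\sum_i\mathbb E\|\zeta_i\|^4=O(L/T).\tag{7}$$

For $t\le t'$, the covariance of $Z(t)$ and $Z(t')$ differs from $2t\gamma(t,t')$ by at most $4tt'/n$. This correction has bounded Hilbert-Schmidt norm, since $k\le nm$. Positions below $T$ contribute $O(\log T)$ to $\sigma^2$. Consequently,

$$2\operatorname{tr}\Sigma^2\sim\sigma^2.\tag{8}$$

Lemmas 1 to 3 do not use the fact that the years of a period share a law. They remain valid after any fixed reallocation of the years.

**LEMMA 1.** *Let $\hat J_x$ and $\Delta_x$ be the parts of $\hat J$ and $\Delta$ up to position $x\in[2,k]$. For each $\varepsilon>0$,*

$$\mathbb E|\hat J_x-\Delta_x|\le\varepsilon\Delta_x+C_\varepsilon\log x.$$

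*Proof.* Write

$$\ell_0=\ell(1+a_0,1+b_0),\qquad y=\log\frac{1+b_0}{1+a_0},\qquad\hat y=\log\frac{1+b}{1+a}.$$

The function $w$ is 2-Lipschitz, and $\ell_0\ge w^2/\{4(1+t)^2\}$. Integration over $[t-|w(t)|/4,t]$ gives

$$|w(t)|^3\le32(1+t)^2\Delta_t.\tag{9}$$

If $\ell_0(t)\ge1$, then $|w(t)|\ge1+t$. Also $\ell_0(t)\le\log(1+t)$. Hence $\ell_0\le1+\log(1+32\Delta_x)$ on $[0,x]$.

The sum $V$ of $\ell_0(t)$ over the excesses of position at most $x$ has mean $\Delta_x$ and variance at most $m\Delta_x\sup_{[0,x]}\ell_0$. Thus $\mathbb E|V-\Delta_x|\le\varepsilon\Delta_x+C_\varepsilon$.

Now condition on one year, and consider one of its excesses, at position $t$. Along the corresponding step, $a$ is the count from the other years plus a number in $[0,m]$. Its mean is within $m$ of $a_0(t)$, and its variance is at most $ma_0(t)$. By Bernstein's inequality, the event $1+a<(1+a_0)/2$ has probability at most $Ce^{-a_0/C}$. Therefore

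$$\mathbb E\log^2\frac{1+a}{1+a_0}\le\frac C{1+a_0}.$$

The same holds for $b$. Conditionally on that year, we get

$$\mathbb E(\hat y-y)^2\le\frac C{1+\min(a_0,b_0)}\le C\min\Big(1,\frac{2e^{\ell_0}}{1+t}\Big).\tag{10}$$

The excesses have intensity $2\,dt$. Splitting according to whether $\ell_0$ exceeds a constant $\lambda>0$, and integrating up to position $x$, gives

$$\mathbb E\int(\hat y-y)^2\,d(a+b)\le C(e^\lambda\log x+\Delta_x/\lambda).$$

Finally, $\sqrt{\ell_0}=\{2\log\cosh(y/2)\}^{1/2}$ is a 1-Lipschitz function of $y$. Hence

$$|\hat J_x-V|\le\varepsilon V+(1+1/\varepsilon)\int(\hat y-y)^2\,d(a+b).$$

Choose $\lambda$ large and rename $\varepsilon$. ∎

**LEMMA 2.** *If $a_0(k)=b_0(k)$, then*

$$k\hat K=\hat J-2L+O_p(1+\sqrt\Delta+\Delta/\sqrt k).$$

*Proof.* Using $\int\log(1+a)\,da=(1+A)\log(1+A)-A$ and its analogue for $b$, we find

$$\hat K=\frac1B\int\hat y\,db-\frac1A\int\hat y\,da-\frac{\log(1+A)}A-\frac{\log(1+B)}B.$$

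With $\ell=\ell(1+a,1+b)$, direct differentiation gives

$$d\{(2+a+b)\ell-(b-a)\hat y\}=\ell\,d(a+b)-\hat y\,d(b-a).$$

Since $A,B=k+O_p(\sqrt k)$, we obtain $\hat J=\int\hat y\,d(b-a)+O_p(1)$. The error in the lemma is therefore $O_p\{1+k^{-1/2}\int|\hat y|\,d(a+b)\}$. By (10) and the bound $|y|\le C(\sqrt{\ell_0}+\ell_0)$, the last integral has mean at most $C(\sqrt k+\sqrt{k\Delta}+\Delta)$. ∎

**LEMMA 3.** *If $\Delta=O(L)$, then $\hat J=\Delta+\|Z\|^2+o_p(\Delta+\sqrt L)$.*

*Proof.* Lemma 1 gives $\hat J_T-\Delta_T=o_p(\Delta+\sqrt L)$. By (9), $w(t)/t=O(L^{-2})$ on $[T,k]$, so

$$\Delta-\Delta_T=\{1+O(L^{-2})\}\|w\|^2.$$

Cut $[0,T]$ and $[T,k]$ into intervals of length between $L^5$ and $2L^5$. By Bernstein's inequality and a union bound, with probability tending to one the increments of $a$ and $b$ over all these intervals are within $CL^3$ of their means. On this event, for $t\ge T$,

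$$a+b=2t\{1+O(L^{-2})\},\qquad W=O(tL^{-2}).$$

It follows that $\ell(1+a,1+b)=\{1+O(L^{-2})\}W^2/(4t^2)$.

On each interval, the masses of $d(a+b)$ and $2\,dt$ agree up to a factor $1+O(L^{-2})$. The oscillation of $W/t$ there is $O(L^5/t)$. This last function has $L^2$-norm $O(L^{-5})$ on $[T,k]$ for both measures. By the triangle inequality,

$$(\hat J-\hat J_T)^{1/2}=\{1+O(L^{-2})\}\|W\|+O(L^{-5}).$$

As $\|W\|^2=O_p(L)$, we get $\hat J-\hat J_T=\|w+Z\|^2+o_p(1)$. By (6), the cross term $\langle w,Z\rangle$ is $O_p(\sqrt\Delta)$. ∎

**LEMMA 4.** *Let $\eta_i$ be independent centred vectors with $\|\eta_i\|\le CT^{-1/2}$. Suppose that the covariance $\Gamma$ of their sum satisfies $\operatorname{tr}\Gamma=O(L)$, $\|\Gamma\|_{\rm op}=O(1)$ and $\operatorname{tr}\Gamma^2\to\infty$. Then*

$$\frac{\|\sum_i\eta_i\|^2-\operatorname{tr}\Gamma}{(2\operatorname{tr}\Gamma^2)^{1/2}}\Longrightarrow\mathcal N(0,1).$$

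*Proof.* Following Lindeberg, replace the summands one at a time by Gaussian vectors with the same covariances. For $|s|\le1$, the third derivative of $z\mapsto\exp(\mathrm is\|z\|^2)$ is bounded by $C(1+\|z\|)^3$. All intermediate sums have fourth moment $O(L^2)$. For both families of summands,

$$\sum_i\mathbb E(\|\eta_i\|^3+\|\eta_i\|^6)=O(LT^{-1/2}).$$

The characteristic function thus changes by $O(L^{5/2}T^{-1/2})=o(1)$.

In the Gaussian case, the squared norm is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $\Gamma$. Lyapunov's theorem applies because $\|\Gamma\|_{\rm op}^2/\operatorname{tr}\Gamma^2\to0$. ∎

**LEMMA 5.** *Under Assumption 2, for each $\varepsilon>0$ and all large $k$,*

$$\Delta\le kK\le(1+\varepsilon)\Delta+C_{\varepsilon,M}.$$

*Proof.* By (1), $kK=2\int_0^k\ell(a_0,b_0)\,dt\ge\Delta$.

Fix $\lambda\ge1$, and choose $t_1$ with $\min\{a_0(t_1),b_0(t_1)\}=\lambda$. By concavity of the logarithm, the contribution of $[t_1,k]$ to $kK$ is at most $(1+1/\lambda)^2\Delta$.

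Put $Y=|\rho(t_1)|$, so that $2t_1=\lambda(1+e^Y)$. As $\ell(a_0,b_0)\le|\rho|$, the contribution of $[0,t_1]$ is at most $2t_1(Y+2M)$. This is bounded if $Y$ is at most a constant $Y_0$.

Otherwise $|\rho|\ge Y/2$ between $t_1$ and $t_2=t_1e^{Y/(2M)-1}$, and $t_2\le k$ because $\rho(k)=0$. For $Y_0$ large, this gives $4\Delta\ge2(t_2-t_1)$, and hence $2t_1(Y+2M)\le\varepsilon\Delta/2$. Taking $\lambda$ large completes the proof. ∎

### Proof of Theorem 3

A star denotes a quantity computed after a uniformly random allocation $e^*$ of the years. Given $e^*$, the mean difference is $w^*=(S/n)w$, where $S=\sum_{i>n}e_i^*=O_p(\sqrt n)$. Hence

$$\Delta^*\le-2k\log(1-S^2/n^2)=O_p(1).$$

By passing to subsequences, we need only treat two cases.

**Case $\Delta/L\to\infty$.** Lemma 1 gives $\hat J/\Delta\to1$ in probability and $\hat J^*=O_p(L)$. The critical value is thus $O_p(L)$, and the power tends to one.

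**Case $\Delta=O(L)$.** By (6), (8) and Lemma 4,

$$N:=(\|Z\|^2-\operatorname{tr}\Sigma)/\sigma\Longrightarrow\mathcal N(0,1).$$

Lemma 3, applied to the original and to the permuted data, gives

$$\hat J=\operatorname{tr}\Sigma+\Delta+\sigma N+o_p(\Delta+\sigma),\qquad\hat J^*=\Big\|\sum_ie_i^*\zeta_i\Big\|^2+o_p(\sigma).\tag{11}$$

Generate $e^*$ from independent fair signs $e'$ by flipping a uniformly chosen subset of the majority signs, just large enough to balance them. The expected number of flips is $O(\sqrt n)$. Since the $\zeta_i$ are centred and independent,

$$\mathbb E\Big\|\sum_i(e_i^*-e_i')\zeta_i\Big\|^2=O(L/\sqrt n).$$

We may therefore replace $e^*$ by $e'$ in (11).

Now apply Lemma 4 conditionally on the data, with covariance $\hat\Sigma$, and use (7). The permutation law of $(\hat J^*-\operatorname{tr}\Sigma)/\sigma$ converges in probability to $\mathcal N(0,1)$. The critical value is thus $\operatorname{tr}\Sigma+\sigma z_\alpha+o_p(\sigma)$, and (11) gives the power formula.

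If $\bar F(u)=\bar G(u)$, then $w(k)=w^*(k)=0$. Lemma 2 allows us to replace $\hat J$ by $k\hat K+2L$ in both cases, for the original and for the permuted data. ∎

### Proof of Theorem 4

By Theorem 3 and Lemma 5, the lower limit of the infimum in (i) is at least $\Phi(\beta-z_\alpha)$. It remains to prove (ii) and (iii). Probabilities below are computed under $(R,R)$.

**The prior.** Divide $[T,k]$ into $\lceil L^2\rceil$ intervals of equal logarithmic length. Let $E$ be the space of functions $h$ that are constant on these intervals and satisfy

$$\operatorname{Cov}\{\langle h,\xi\rangle,\xi(k)\}=0.$$

Let $\Pi$ be the projection onto $E$, and put $\Gamma=\Pi\Sigma\Pi$.

Since $\mathbb E\{Z(t)-Z(t')\}^2\le2m|t-t'|$, projecting onto the step functions removes only $O(1)$ from the trace of $\Sigma$. The one linear constraint removes at most $4m$ more. Therefore

$$\mathbb E\|Z-\Pi Z\|^2=\operatorname{tr}\Sigma-\operatorname{tr}\Gamma=O(1),$$

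$$0\le\operatorname{tr}\Sigma^2-\operatorname{tr}\Gamma^2\le2\|\Sigma\|_{\rm op}(\operatorname{tr}\Sigma-\operatorname{tr}\Gamma)=O(1).$$

Set $\varepsilon=L^{-1/8}$ and $v=(\beta+\varepsilon)\sigma/\operatorname{tr}\Gamma^2\sim2\beta/\sigma$. Let $\pi$ be the law $\mathcal N(0,vI)$ on $E$, and define

$$\Theta=\{h\in E:\ \|h\|\le L,\ \ \|\Gamma h\|^2>\beta\sigma,\ \ \langle h,\Gamma h\rangle\le(1+\varepsilon)v\operatorname{tr}\Gamma\}.$$

Under $\pi$, we have $\|h\|=O_p(L^{3/4})$. The two quadratic forms have means $(\beta+\varepsilon)\sigma$ and $v\operatorname{tr}\Gamma$, both of order $\sqrt L$, and bounded variances. Hence $\pi(\Theta)\to1$.

This remains true if $h$ is perturbed by a vector of norm $O_p(1)$. The forms then change by $O_p(L^{1/4})$, whereas the margins have order $L^{3/8}$.

**The alternatives.** For $h\in\Theta$, consider the function $\psi_h=\langle h,\xi-\mathbb E\xi\rangle$ of one year. By (6), $|\psi_h|\le mL^{-9}$. Put

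$$P_h=(1-\psi_h)R,\qquad Q_h=(1+\psi_h)R.$$

The constraint defining $E$ gives $w(k)=0$, so Assumption 2 holds for large $k$. On $[T,k]$ we have $w=\Sigma h$. By (1),

$$kK\ge\|w\|^2\ge\|\Gamma h\|^2>\beta\sigma.$$

Thus $(P_h,Q_h)\in\mathcal A$.

**The likelihood ratio.** By (6), (7) and Taylor's formula, uniformly over $\Theta$,

$$\sum_i\log(1+e_i\langle h,\zeta_i\rangle)=\langle h,Z\rangle-\tfrac12\langle h,\Gamma h\rangle+o_p(1).$$

Let $\Lambda$ be the likelihood ratio averaged over $\pi(\cdot\mid\Theta)$. Integrating the exponential of the two leading terms over all of $E$ gives

$$\Lambda^\circ=\det(I+v\Gamma)^{-1/2}\exp\{\tfrac v2\langle\Pi Z,(I+v\Gamma)^{-1}\Pi Z\rangle\}.$$

The normalized integrand is the conditional law, given $Z$, of

$$h'=(I+v\Gamma)^{-1/2}h+v(I+v\Gamma)^{-1}\Pi Z,\qquad h\sim\pi.$$

Since $\|h'-h\|\le v\|\Gamma h\|+v\|Z\|=O_p(1)$, it gives mass $1-o_p(1)$ to $\Theta$. Therefore $\Lambda/\Lambda^\circ\to1$ in probability.

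Expanding in $v$,

$$\log\Lambda^\circ=\tfrac v2(\|\Pi Z\|^2-\operatorname{tr}\Gamma)+\tfrac{v^2}4\operatorname{tr}\Gamma^2-\tfrac{v^2}2\langle Z,\Gamma Z\rangle+O_p(v^3L).$$

The form $\langle Z,\Gamma Z\rangle$ has mean $\operatorname{tr}\Gamma^2$ and variance at most $2\operatorname{tr}\Gamma^4+C\sum_i\mathbb E\|\zeta_i\|^4=O(L)$. We conclude that

$$\log\Lambda=\beta N-\beta^2/2+o_p(1).$$

**Comparison of tests.** Both $\Lambda$ and its limit in law have mean one, so $\Lambda$ is uniformly integrable. Put $\varphi_0=\mathbb 1_{N>z_\alpha}$ and $c_0=\exp(\beta z_\alpha-\beta^2/2)$. Then $\mathbb E\varphi_0\to\alpha$ and $\mathbb E(\varphi_0\Lambda)\to\Phi(\beta-z_\alpha)$. For any test $\varphi$,

$$\mathbb E\{(\varphi_0-\varphi)(\Lambda-c_0)\}=\mathbb E\{|\varphi_0-\varphi|\,|\Lambda-c_0|\}+o(1).$$

For tests as in (ii), it follows that

$$\inf_{h\in\Theta}\mathbb E_{P_h,Q_h}\varphi\le\mathbb E(\varphi\Lambda)\le\Phi(\beta-z_\alpha)-\mathbb E\{|\varphi_0-\varphi|\,|\Lambda-c_0|\}+o(1).\tag{12}$$

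This proves (ii).

The limit of $\Lambda$ has no atom at $c_0$. Attaining the bound therefore forces $\mathbb E|\varphi-\varphi_0|\to0$. The proof of Theorem 3 shows that $\mathbb E|\varphi_{\hat K}-\varphi_0|\to0$, which gives (iii). ∎

### Proof of Theorem 5

The new class is contained in $\mathcal A$. By (12), it suffices to show that, for large $k$ and each $h\in\Theta$, the law of the data under $(P_h,Q_h)$ is a total variation limit of mixtures over the new class.

For $m=1$, $\psi_h$ is a continuous function of the position on $[0,k]$. Since $\operatorname{tr}\Gamma\le L$ and $\sigma^2\sim4L$,

$$kD=4\int_0^k\psi_h\operatorname{artanh}\psi_h\,dt\le\{2+o(1)\}\langle h,\Gamma h\rangle\le\{2+o(1)\}vL=\{1+o(1)\}\beta\sigma.$$

So, for large $k$, we have $kD<\beta\sigma/c<kK/c$ throughout $\Theta$.

Fix $n$ and $h$. Divide $[0,k]$ into $j$ equal cells. On each cell, add to $\psi_h$ the value $\pm\delta$ on the first half and the opposite value on the second half. This preserves the pooled law and the exceedance probabilities. As $j\to\infty$, uniformly over the signs, $K$ tends to its original value and $kD$ tends to

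$$2\sum_\pm\int_0^k(\psi_h\pm\delta)\operatorname{artanh}(\psi_h\pm\delta)\,dt.$$

Choose $\delta=O(\sqrt{\sigma/k})$ so that this limit lies strictly between $\beta\sigma/c$ and $kK/c$. For large $j$, all the perturbed pairs belong to the new class.

Finally, take the signs independent and fair. Whenever no two observations fall in the same cell, the averaged likelihood equals that of $(P_h,Q_h)$. The probability of this event tends to one as $j\to\infty$, which proves the claim. ∎
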